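\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\begin{document}

\begin{frontmatter}

\title{One short proof for two characterizations of the covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among scatter functionals that are continuous at the normal distributions, the covariance matrix is singled out both by additivity and by full affine equivariance. These two characterizations are due to Virta. We derive them from a single identity: either property makes the functional take the same value at $\bx$ and at $(\bx_1+\bx_2+\bx_3-\bx_4)/2$, where the $\bx_i$ are independent copies of $\bx$. Iteration and the central limit theorem finish the proof. No auxiliary lemmas, reduction to dimension one or analysis of cross terms are needed. The argument applies to every such functional that obeys the parallelogram law for independent pairs.
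\end{abstract}

\begin{keyword}
Additivity\sep affine equivariance\sep parallelogram law\sep scatter functional
\MSC[2010] 62H05 \sep 62H20
\end{keyword}

\end{frontmatter}

\section{Four properties of the covariance matrix}

Fix $p\in\mathbb{N}$ and a class $\D$ of square integrable random $p$-vectors on a common probability space. We assume that $\D$ contains a standard normal vector, that it is closed under invertible affine maps and under sums of independent members, and that any finite list of its members has mutually independent copies in $\D$. Write $\R^{p\times p}_+$ for the set of symmetric positive semidefinite $p\times p$ matrices. Four familiar rules for $\Cov:\D\to\R^{p\times p}_+$ concern us.

\begin{itemize}
\item[\#1] Affine equivariance: $\Cov(\bA\bx+\bb)=\bA\Cov(\bx)\bA^\top$ for invertible $\bA$.
\item[\#2] Additivity: $\Cov(\bx+\by)=\Cov(\bx)+\Cov(\by)$ for independent $\bx,\by$.
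\item[\#3] Full affine equivariance: rule \#1 extends to singular and rectangular $\bA$.
\item[\#4] The parallelogram law: $\Cov(\bx+\by)+\Cov(\bx-\by)=2\Cov(\bx)+2\Cov(\by)$.
\end{itemize}

The first rule defines the class from which robust statistics draws its substitutes for the covariance matrix; see \cite{dumbgen2015} for a survey.

\begin{definition}
A scatter functional is a map $\bS:\D\to\R^{p\times p}_+$ such that $\bS(\bA\bx+\bb)=\bA\bS(\bx)\bA^\top$ whenever $\bx\in\D$, $\bb\in\R^p$ and $\bA\in\R^{p\times p}$ is invertible.
\end{definition}

To fix the scale, we work in the class $\mathcal{S}$ of scatter functionals that take the value $\bI_p$ at standard normal vectors. The other three rules become conditions on such a functional.

\begin{definition}\label{def:properties}
We say that $\bS\in\mathcal{S}$
\begin{itemize}
\item[i)] is additive if $\bS(\bx+\by)=\bS(\bx)+\bS(\by)$ for all independent $\bx,\by\in\D$;
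\item[ii)] is full affine equivariant if there are a linear space $\mathcal{E}$ of random variables, containing the constants and with $\D\subseteq\mathcal{E}^p$, and maps $\bS_k:\mathcal{E}^k\to\R^{k\times k}_+$, $k\in\mathbb{N}$, such that $\bS_p=\bS$ on $\D$ and
\[
\bS_k(\bA\bx+\bb)=\bA\bS_\ell(\bx)\bA^\top
\]
for all $k,\ell\in\mathbb{N}$, $\bx\in\mathcal{E}^\ell$, $\bA\in\R^{k\times\ell}$ and $\bb\in\R^k$;
\item[iii)] obeys the parallelogram law if, for all independent $\bx,\by\in\D$,
\begin{equation}\label{eq:parallelogram}
\bS(\bx+\by)+\bS(\bx-\by)=2\bS(\bx)+2\bS(\by).
\end{equation}
\end{itemize}
\end{definition}

Nordhausen and Tyler \cite{nordhausen2015} asked whether a scatter functional other than $\Cov$ can be additive, as plug-in versions of factor analysis would require. Virta \cite[Propositions 1 and 2]{virta2018} showed that, under two regularity conditions, each of i) and ii) forces $\bS=\Cov$. A univariate form of the additivity result appears in \cite[Theorem 2.1]{radojicic2020}. The revised version \cite{virta_revised} of Virta's note weakens the continuity condition and contains the simplest proofs that we know of. Earlier, Dudley \cite[Theorem 5(a)]{dudley2006} had obtained a finite-sample relative of the second result: for $p\geq2$ and a fixed sample size, a scatter statistic that is defined on all samples and is equivariant also under singular maps is a multiple of the sample covariance matrix.

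In Section \ref{sec:results} we obtain both of Virta's results from iii). The idea of applying the central limit theorem inside the functional is Virta's, and \cite[Theorem 1]{virta_revised} combines it with the iteration of a normalized sum. The parallelogram law is the classical criterion of Jordan and von Neumann \cite{jordan1935}, and Dudley's proof also derives it from equivariance under singular maps. Passing to the sum and the difference of independent copies is a standard device in Gaussian extremal problems, see e.g.\ \cite{geng2014}. What we add is the invariance \eqref{eq:four} below.

\section{The regularity conditions}

The first condition is continuity at the normal distributions. We ask for it only along sequences whose first two moments stay fixed.

\begin{definition}\label{def:continuous}
We call $\bS\in\mathcal{S}$ normal continuous if $\bS(\bx_n)\to\bSigma$ whenever $\bSigma$ is positive definite and the vectors $\bx_n\in\D$ have mean zero, have covariance matrix $\bSigma$ and converge in distribution to $\mathcal{N}(\bzero,\bSigma)$.
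\end{definition}

This wording covers both versions of Virta's results. The condition in \cite{virta2018} omits the restriction $\Cov(\bx_n)=\bSigma$, and so implies ours. As pointed out in \cite{virta_revised}, $\Cov$ itself violates that condition on large domains, and it is replaced there by continuity at the normal distributions in the Wasserstein-2 distance. This too implies ours, because convergence in that distance is equivalent to convergence in distribution together with convergence of $\mathrm{E}\|\bx_n\|^2$ to the corresponding moment of the limit \cite[Lemma 8.3]{bickel1981}. The covariance matrix trivially satisfies Definition \ref{def:continuous}.

The second condition is that of \cite{virta2018}. In \cite{virta_revised} it is part of the definition of a functional.

\begin{definition}
We call $\bS\in\mathcal{S}$ self-contained if $\bS(\bx)$ depends only on the distribution of $\bx$.
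\end{definition}

Both conditions concern $\bS$ alone. No regularity is required of the other maps $\bS_k$ in Definition \ref{def:properties}.

\section{The main results}\label{sec:results}

We first show that the parallelogram law characterizes $\Cov$, and then read off Virta's two results.

\begin{proposition}\label{prop:parallelogram}
If a normal continuous and self-contained $\bS\in\mathcal{S}$ obeys the parallelogram law, then $\bS=\Cov$.
\end{proposition}

\begin{proof}
Let $\bx\in\D$ have covariance matrix $\bSigma$ and, after a translation, mean zero. Take independent copies $\bx_1,\ldots,\bx_4$ of $\bx$. The two vectors $(\bx_1+\bx_2)\pm(\bx_3-\bx_4)$ have the same distribution, and so do $\bx_3-\bx_4$ and $\bx_1-\bx_2$. Two applications of \eqref{eq:parallelogram} therefore give
\begin{equation}\label{eq:four}
\bS(\bx_1+\bx_2+\bx_3-\bx_4)=\bS(\bx_1+\bx_2)+\bS(\bx_1-\bx_2)=4\bS(\bx).
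\end{equation}
Thus replacing $\bx$ by $(\bx_1+\bx_2+\bx_3-\bx_4)/2$ preserves the value of $\bS$, as well as the mean and the covariance matrix.

After $k$ such replacements we have a vector $\by_k\in\D$ distributed as $n^{-1/2}\sum_{i=1}^n\pm\bx_i$, with $n=4^k$ independent copies of $\bx$ and nonrandom signs. The signs do not affect the central limit theorem. Indeed, if $\varphi$ is the characteristic function of $\bx$, then that of $\by_k$ at a fixed $\bt$ is a product of $n$ factors $\varphi(\pm\bt/\sqrt{n})=1-\bt^\top\bSigma\bt/(2n)+o(1/n)$, and so tends to $\exp(-\bt^\top\bSigma\bt/2)$. Hence $\by_k$ converges in distribution to $\mathcal{N}(\bzero,\bSigma)$, and for nonsingular $\bSigma$ normal continuity yields
\[
\bS(\bx)=\lim_{k\to\infty}\bS(\by_k)=\bSigma.
\]
For singular $\bSigma$, apply this to $\bz$ and $\bx\pm\bz$, with $\bz$ standard normal and independent of $\bx$. Then \eqref{eq:parallelogram} reads $2(\bSigma+\bI_p)=2\bS(\bx)+2\bI_p$.
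\end{proof}

\begin{proposition}[Virta]\label{prop:additive}
If a normal continuous and self-contained $\bS\in\mathcal{S}$ is additive, then $\bS=\Cov$.
\end{proposition}

\begin{proof}
Since $\bS(-\by)=\bS(\by)$, both terms on the left of \eqref{eq:parallelogram} equal $\bS(\bx)+\bS(\by)$, so Proposition \ref{prop:parallelogram} applies.
\end{proof}

\begin{proposition}[Virta]\label{prop:full}
If a normal continuous and self-contained $\bS\in\mathcal{S}$ is full affine equivariant, then $\bS=\Cov$.
\end{proposition}

\begin{proof}
Stack independent $\bx,\by\in\D$ into $\bw\in\mathcal{E}^{2p}$, so that $\bx=\bA\bw$ and $\by=\bB\bw$ for $\bA=(\bI_p,\bzero)$ and $\bB=(\bzero,\bI_p)$. With $\bM=\bS_{2p}(\bw)$, equation \eqref{eq:parallelogram} is the matrix identity
\[
(\bA+\bB)\bM(\bA+\bB)^\top+(\bA-\bB)\bM(\bA-\bB)^\top=2\bA\bM\bA^\top+2\bB\bM\bB^\top,
\]
so Proposition \ref{prop:parallelogram} applies.
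\end{proof}

\section{Discussion}

Virta's proof for additivity already takes only a few lines, and we do not claim to shorten it in isolation. The saving is that an argument of about that size now settles full affine equivariance as well. In both \cite{virta2018} and \cite{virta_revised} that case has a separate proof. It expresses the entries of every $\bS_n$ through $\bS_1$ and $\bS_2$, and transfers continuity from $\bS_p$ to $\bS_1$ by appending normal coordinates. It then expands $\bS_n$ at a univariate sample to get
\[
\bS_1\Big(n^{-1/2}\sum_{i=1}^n x_i\Big)=\bS_1(x)+(n-1)c(x),
\]
rules out $c(x)\neq0$ by a divergence argument, and finally returns from dimension one to dimension $p$. This takes four auxiliary lemmas in \cite{virta2018}, of which two remain in \cite{virta_revised}.

None of these steps occurs above, and the reason is the one minus sign in \eqref{eq:four}. In a weighted sum $\sum_i a_ix_i$ the unknown cross term $c(x)$ carries the coefficient $(\sum_i a_i)^2-\sum_i a_i^2$. For the weights $(1,1,1,-1)/2$ this coefficient is zero, so the cross term never has to be introduced.

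The shorter proof also gives more, since Proposition \ref{prop:parallelogram} involves only independent pairs in one fixed dimension. Taking $p=1$ shows that a scale functional $\sigma$ with $\sigma^2$ normal continuous and self-contained is the standard deviation as soon as
\[
\sigma^2(x+y)+\sigma^2(x-y)=2\sigma^2(x)+2\sigma^2(y)
\]
for independent $x$ and $y$. In \cite[Corollary 4]{virta_revised} the same conclusion is drawn from the assumption that $\ba\mapsto\sigma^2(\ba^\top\bx)$ is a quadratic form for every square integrable $\bx$ of every dimension. The case $p=1$ also recovers the statement for whole families in \cite[Theorem 2]{virta_revised}, through the relation $\ba^\top\bS_k(\bx)\ba=\bS_1(\ba^\top\bx)$ used there. Our argument still relies on continuity, and it does not address the question, raised in \cite{virta_revised}, of whether that condition can be dropped.

\end{document}
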